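# Which parallelism increases iterative learning power?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gold-style learning, Iterative learning, Parallel learning, Degrees of parallelism, Quorum systems, Polling, Indexed families

**Abstract.** In the parallel iterative learning model of Case and Moelius, several learners are started on every input element, and each may wait for conjectures made on the preceding element. This paper determines how the power of such a collective depends on the way its members may wait. If they may wait for a quorum to agree, then the Nakamura number of the quorum system is a complete invariant of learning power. For threshold quorums, the power changes exactly at the ratios 1/2, 2/3, 3/4, …, and no number of additional learners makes up for one step. Arbitrary finite waiting primitives are classified under a weaker criterion, in which one member speaks for the collective and boundedly many anomalies are tolerated. There, one set of primitives can learn whatever another can if and only if it can implement the other. On indexed families all of these distinctions disappear: every collective, even one that polls, can be replaced by a total, sequential, iterative learner.

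## 1. Introduction

An iterative learner [19,12] receives the elements of a language one at a time, and computes each new conjecture from the previous conjecture and the latest element. As in Gold's model [9], it succeeds if its conjectures settle on a grammar for the language. Such a learner need not keep old data.

Case and Moelius [8] considered a *collective* of $n$ iterative learners. Each constituent is started afresh on each input element, without waiting for earlier computations to finish, and it may consult the $n$ conjectures made on the preceding element. Finitely many of these computations may diverge. On a language that the collective learns, every datum can still be discarded after a finite delay. Case and Moelius proved that one such constituent is stronger than an iterative learner, and that $n+1$ constituents are stronger than $n$.

Their hierarchy measures the amount of parallelism. Here we ask which *kinds* of parallelism help (Section 1.1), and for which *classes of languages* (Section 1.2).

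### 1.1. Ways of waiting

A conjecture that a constituent wants to consult may never arrive, so it matters how the constituent may wait.

**Example 1.** Given $k$ running computations, a constituent might do any of the following.

- (a) *Block*: choose one computation and wait for its result, as in a Kahn network [11].
- (b) *Poll*: wait for whichever computation finishes first.
- (c) *Wait for a quorum*: wait until $h$ of the $k$ computations have returned the same bit.

The learners constructed in [8] use only (a). Polling is excluded there, and its study is proposed as future work. Option (c) leads from polling ($h=1$) to blocking ($h=k$).

We treat all three as instances of *gates*, which are finite tables saying which patterns of results end the wait. The expressive power of such operations is the subject of the theory of degrees of parallelism [14,17,18,5,15]. That theory does not by itself yield separations in learning. A learner may ignore the intended solution, add constituents, store any finite amount of data, and dovetail programs that it finds in its input. The work in our lower bounds is to show that none of this replaces a missing gate.

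### 1.2. Indexed families

The examples that motivate [8], the pattern languages and their bounded unions [7], are indexed families [1]. The classes that witness its hierarchy are self-referential. We show that no indexed family could have served as a witness, and that this remains so when polling is allowed.

### 1.3. Summary of results

The *Nakamura number* [13] of a quorum system is the least number of its quorums that have empty intersection. We show that the power of collectives using a quorum system depends only on this number $m$. Write $\mathbf P_m$ for the resulting criterion, with any finite number of constituents allowed. Then (Corollary 10)

$$\mathbf{It}\ \subsetneq\ \mathbf P_\infty\ \subsetneq\ \cdots\ \subsetneq\ \mathbf P_5\ \subsetneq\ \mathbf P_4\ \subsetneq\ \mathbf P_3\ \subsetneq\ \mathbf P_2 .$$

The first separation is from [8]. The criterion $\mathbf P_\infty$ corresponds to blocking, $\mathbf P_3$ to the arbitrary monotone updates of [8, Section 1.2], and $\mathbf P_2$ to polling.

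Theorem 12 treats arbitrary gates. It shows that inclusion of learning power coincides with implementability, provided that only the first constituent must be correct, up to boundedly many anomalies.

Theorem 14 shows that on indexed families the entire chain collapses to $\mathbf{It}$, and so does the hierarchy of [8].

Section 2 fixes notation, Section 3 contains the definitions and proofs, and Section 4 lists what remains open.

## 2. Notation and preliminaries

For computability theory, see [16]. We fix an acceptable numbering $\varphi$, with $W_e=\operatorname{dom}\varphi_e$, and a computable pairing $\langle\cdot,\cdot\rangle$. The symbol $\#$ is a pause, and $A^\#=A\cup\{\#\}$. A *datum* is an element of $\mathbb N^\#$, and a *word* is a finite sequence of data. The *content* of a sequence is the set of numbers in it. A *text* for $L$ is an infinite sequence of data with content $L$.

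Let $\mathbb N_\bot=\mathbb N\cup\{\bot\}$, where $\bot$ stands for divergence. For vectors over $\mathbb N_\bot$, write $s\sqsubseteq s'$ if $s_j\in\{\bot,s'_j\}$ for all $j$. A vector is *total* if it has no entry $\bot$. Two vectors are *compatible* if they have a common upper bound. A finite family of vectors is *coherent* [6] if its members agree in every coordinate in which none of them has $\bot$. Thus two vectors are coherent exactly when they are compatible.

$\mathbf{It}$ is the collection of iteratively learnable classes. $\mathbf{TotIt}$ additionally requires the learner to produce a conjecture on every word. An *indexed family* is a class $\{L_0,L_1,\ldots\}$ for which $x\in L_i$ is decidable in $x$ and $i$.

We use the recursion theorem in the form that provides infinitely many fixed points. We also use the *product Ramsey theorem* [10]: for all $k,c,d$ there is an $N$ such that every $c$-colouring of a product of $k$ sets of size $N$ is constant on a product of $k$ subsets of size $d$.

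## 3. Results

We first define the model. We then treat quorum systems (Theorem 9 and Corollary 10), arbitrary gates (Theorem 12), and indexed families (Theorem 14).

**Definition 2.**

(a) A $k$-ary *gate* is a finite set of *rules* $\pi\to v$, with *pattern* $\pi\in\mathbb N_\bot^k$ and *value* $v\in\mathbb N$, in which distinct rules have $\sqsubseteq$-incomparable patterns. A vector $y$ *matches* the rule if $\pi\sqsubseteq y$.

(b) The *level* $\nu(g)$ of a gate $g$ is the least number of its rules whose patterns are coherent and whose values are not all equal. It is $\infty$ if there are no such rules.

(c) $F$ and $G$ range over finite sets of gates. We put $\nu(G)=\min_{g\in G}\nu(g)$, with $\nu(\emptyset)=\infty$. We call $G$ *determinate* if $\nu(G)\ge3$.

(d) A *quorum system* $Q$ is a nonempty family of nonempty, pairwise incomparable subsets of $\{0,\ldots,k-1\}$. For each $A\in Q$ and $v\in\{0,1\}$, its gate has the rule with value $v$ whose pattern is $v$ on $A$ and $\bot$ elsewhere. We also write $Q$ for the set consisting of this gate.

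Rules of $Q$ with unequal values are coherent exactly when their quorums have empty intersection. Hence $\nu(Q)$ is the Nakamura number. For determinate Boolean gates, the level is the bivalued coefficient of coherence of Pucella and Panangaden [15].

**Definition 3.**

(a) A *$G$-circuit* is a finite acyclic network with an output node. Its nodes are inputs, constants, *holes*, *tests* "if $u=d$ then $u'$ else $u''$", and gates from $G$ applied to nodes. In a test, $u,u',u''$ are nodes and $d\in\mathbb N$.

(b) During an evaluation on an input vector, each node returns at most once. An input returns its entry unless that entry is $\bot$, a constant returns itself, and a hole does not return. A test waits for $u$ and then passes on the value of the selected branch. A gate may return the value of any rule matched by what its arguments have returned so far. An adversary chooses the timing and the rules, but a node that can return must eventually do so.

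(c) A *$G$-program* is a computable sequence of $G$-circuits, its *stages*. Each stage arises from the previous one by turning zero or more holes into other nodes, adding new nodes as needed. The program is evaluated while it grows in this way.

A hole represents computation that has not yet been done. An ordinary program with blocking reads unrolls into an $\emptyset$-program: it reads an input by testing it against $0,1,2,\ldots$. If it also applies gates from $G$ to concurrently running subprograms, it unrolls into a $G$-program. We describe programs in this informal way.

**Definition 4.**

(a) A *$G$-collective* with $n$ constituents consists of an initial vector $p^0\in\mathbb N^n$ and, uniformly computably in $j<n$ and $x\in\mathbb N^\#$, a $G$-program with $n$ inputs.

(b) *States* are elements of $\mathbb N_\bot^n$, and *checkpoints* are total states. An *outcome* of $(s,x)$ is a vector of results of evaluations, on $s$, of the $n$ programs for $x$. A *run* on $x^0x^1\cdots$ is a sequence of states in which $s^{t+1}$ is an outcome of $(s^t,x^t)$. Unless stated otherwise, it starts at $p^0$.

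(c) The collective *identifies* $L$ if every run on every text for $L$ is eventually constant at a checkpoint $p$ with $W_{p_j}=L$ for all $j<n$. It *weakly identifies $L$ with $a$ anomalies* if the condition on $p$ is replaced by $|W_{p_0}\mathbin\triangle L|\le a$, where $a\in\mathbb N$.

(d) $\mathbf{ParIt}[G]$ and $\mathbf{WParIt}^a[G]$ are the corresponding collections of classes, with $n$ arbitrary.

If $G$ is determinate, then a circuit $c$ computes a monotone function $c(s)$. We write $c(s,\eta)$ for its result when the holes are treated as further inputs with values $\eta$. The result on $s$ of any later stage of a program has the form $c(s,\eta)$.

A determinate collective has a unique outcome $\delta(s,x)$, which is monotone in $s$. We extend $\delta$ to words. Any finitely many values $\delta(s,\tau)_j$, with $\tau$ and $j$ fixed, are computed by one $G$-circuit, obtained by composing late enough stages.

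Every determinate collective satisfies the monotonicity condition of [8, Definition 8]. That definition is phrased in terms of words, and we do not claim a converse.

The next lemma is an instance of invariance under Sieber's sequentiality relations [18]; compare [15, Lemma 4.2].

**Lemma 5.** *Let $2\le m<\nu(G)$. A $G$-circuit, with its holes counted as inputs, maps coherent families of $m$ vectors to coherent families. So does $\delta(\cdot,\tau)$, for every $G$-collective and word $\tau$.*

**Proof.** We use induction on the nodes. If a test returns in all $m$ evaluations, then its condition has the same value in all of them, so the same branch is taken. If a gate returns in all of them, then the matched patterns lie below coherent vectors and are therefore coherent. There are fewer than $\nu(G)$ of these patterns, so their values agree. □ (Lemma 5)

Say that $G$ *implements* a gate if some $G$-circuit, on every input that matches a rule of the gate, always returns the value of a matched rule. Say that $G$ implements $F$ if it implements each gate in $F$. For determinate gates, this means that some extension of each gate in $F$ is definable from $G$.

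**Lemma 6.**

*(a) If $\nu(G)=2$, then $G$ implements every gate.*

*(b) If $G$ implements $F$, then $\mathbf{ParIt}[F]\subseteq\mathbf{ParIt}[G]$, and $\mathbf{WParIt}^a[F]\subseteq\mathbf{WParIt}^a[G]$ for all $a$.*

*(c) If $Q$ is a quorum system with $\nu(Q)\le\nu(F)$, then $Q$ implements $F$. If $\nu(F)=\infty$, then $\emptyset$ implements $F$.*

**Proof.** (a) Take rules $\pi\to v$ and $\pi'\to v'$ of one gate in $G$, with compatible patterns and $v\ne v'$. Given nodes $u,u'$, supply this gate with the entries common to $\pi$ and $\pi'$ unconditionally. Supply the other entries of $\pi$ once $u$ returns, and the other entries of $\pi'$ once $u'$ returns.

The gate returns if $u$ or $u'$ does. Since patterns are incomparable, the result $v$ implies that $u$ has returned, and any other result implies that $u'$ has. Pass on the value of $u$ or $u'$ accordingly. This polls two nodes, and by repetition any finite number.

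Given an arbitrary gate, make one node per rule that checks the pattern by tests and returns the value, and poll these nodes. Every behaviour of this circuit is a permitted behaviour of the given gate.

(b) If $\nu(G)=2$, substitute the circuits from (a). Otherwise $G$ is determinate, and by monotonicity so is $F$. Substituting the implementing circuits replaces $\delta$ by a monotone $\delta'\sqsupseteq\delta$. On each word, the new state is above the old one, and equals it whenever the old one is total.

(c) This is the interpolation argument of Baker and Pixley [2], adapted to quorums. By (a), assume $m=\nu(Q)\ge3$. For each set $Y$ of rules of a gate in $F$, we construct by induction a circuit with the right value on every pattern in $Y$. By monotonicity, this suffices.

If the values in $Y$ agree, use a constant. If the patterns are not coherent, test a coordinate that witnesses this and apply the induction hypothesis in each branch. When $\nu(F)=\infty$, there is no other case.

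In the remaining case, $|Y|\ge\nu(F)\ge m$. Take distinct rules $y^0,\ldots,y^{m-1}\in Y$, circuits $c_r$ for $Y-\{y^r\}$, and quorums $A_0,\ldots,A_{m-1}$ with empty intersection. For each argument position $i$ of $Q$, choose $r(i)$ with $i\notin A_{r(i)}$. To decide whether the right value is $v$, apply $Q$ to the bits "$c_{r(i)}=v$". On the pattern of $y^r$, all bits in $A_r$ are right, and on the other patterns all bits are right. So $Q$ returns the right bit. Try the finitely many values $v$ in turn. □ (Lemma 6)

The following is Plotkin's observation [14] on the universality of parallel-or, in the form needed here.

**Proposition 7.** *If $\nu(Q)=3$, then $\mathbf{ParIt}[Q]$ consists of exactly the classes identifiable with an arbitrary update function $\delta$ that is monotone in the state and for which the relation $\delta(s,x)_j=v\ne\bot$ is r.e.*

**Proof.** Every $Q$-collective has such a $\delta$. For the converse, Lemma 6(c) lets us use the gate $\mathrm{por}=\{(1,\bot)\to1,\ (\bot,1)\to1,\ (0,0)\to0\}$.

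Fix $x$ and $j$, and enumerate the pairs $(\pi^t,v^t)$ with $\delta(\pi^t,x)_j=v^t\neq\bot$. From por and negation, build a node $b_t$ that returns 1 if the input is above $\pi^t$, and 0 if it is incompatible with $\pi^t$. Begin with a hole $u_0$. When pair $t$ appears, create a hole $u_{t+1}$ and turn $u_t$ into

$$\text{if }\mathrm{por}(b_t,\ [u_{t+1}=v^t])=1\text{ then }v^t\text{ else }u_{t+1}.$$

On input $\pi^T$, node $u_T$ returns $v^T$. For $t<T$, either $v^t=v^T$ or $\pi^t$ is incompatible with $\pi^T$. By downward induction, $u_0$ returns $v^T$. We thus obtain an extension of $\delta$, which suffices as in Lemma 6(b). □ (Proposition 7)

The separating classes use the following data, for a number $k$ of *columns* fixed in each construction. For $i<k$, the number $\langle i,e\rangle$ is a *probe* of column $i$, with *value* $\varphi_e(0)$. It is *idle* if its value is 0, *active* if its value is positive, and *stuck* if its value is $\bot$. The numbers $\langle k,e\rangle$ are *keys*, and $e$ codes a finite table.

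Let $B$ be the set of idle probes, and let $T_B$ be a text listing each of them infinitely often. We use locking sequences [4] in the following form. If a determinate collective converges to a checkpoint on $\rho T_B$, then that checkpoint is fixed by every element of $B$.

The next lemma, in the spirit of the Rice–Shapiro theorem, says that finitely much information about a probe cannot predict its value.

**Lemma 8.** *Let $\gamma$ be a computable function from $\mathbb N^2$ to a finite set of colours, let $i$ be a column, and let $d\in\mathbb N$. There is a stuck probe $x$ of column $i$ with the following property. For all $t$ and all $v<d$, infinitely many probes $x'$ of column $i$ and value $v$ satisfy $\gamma(x',t')=\gamma(x,t)$ for some $t'$.*

**Proof.** Call a colour $\kappa$ *rare* if, for some $v_\kappa<d$, only finitely many probes of column $i$ and value $v_\kappa$ ever receive it. Fix these $v_\kappa$, and let $N$ bound all the probes in question. By the recursion theorem, there is a probe $x=\langle i,e\rangle>N$ such that $\varphi_e(0)$ searches for a $t$ with $\gamma(x,t)$ rare and then outputs $v_{\gamma(x,t)}$. By the choice of $N$, the search fails. So $x$ is stuck, and none of its colours is rare. □ (Lemma 8)

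**Theorem 9.** *For each $m\ge2$, there is a class $\mathcal L_m$ such that*

*(a) $\mathcal L_m\in\mathbf{ParIt}[Q]$, with $m$ constituents, for every quorum system $Q$ with $\nu(Q)\le m$;*

*(b) $\mathcal L_m\notin\mathbf{WParIt}^0[G]$ whenever $\nu(G)>m$.*

**Proof.** Use $m$ columns. A key $z$ codes an array $x(i,r)$, for $i,r<m$. It is *proper* if each $x(i,r)$ is a probe of column $i$ that is stuck when $i=r$ and has value $r$ otherwise. Put

$$X_r=\{x(i,r):i<m\},\qquad L(z,r)=B\cup X_r\cup\{z\}.$$

Let $\mathcal L_m$ consist of $B$ and all $L(z,r)$ with $z$ proper and $r<m$. For a proper $z$, the $m$ languages $L(z,r)$ are distinct, since they contain different stuck probes.

*Proof of (a).* Define an $m$-ary gate $g_m$ as follows. For each $r<m$, it has every pattern with $\bot$ in coordinate $r$ and entries from $\{0,r\}$ elsewhere. The value is $r$ if all those entries are $r$, and 0 otherwise.

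We check that $\nu(g_m)\ge m$. A coherent set of rules with unequal values contains a rule of value $r\ne0$. If some coordinate had no $\bot$, then all the patterns would have $r$ there. All would then have their $\bot$ in coordinate $r$, and coherence would make them identical. So every coordinate has a $\bot$, which takes $m$ rules. By Lemma 6, it now suffices to give a $\{g_m\}$-collective.

By padding, take indices $b_0,\ldots,b_{m-1}$ for $B$ and computable indices $e(z,r)$ for $L(z,r)$, all distinct. The *tag* of $b_v$, and of $e(z,v)$, is $v$. Every constituent starts with $b_0$. Constituent $i$ acts as follows.

- On a key $z$, it applies $g_m$ to the tags of its $m$ inputs. If the result is $r$, it returns $e(z,r)$.
- On any other datum $x$, it reads input $i$.
  - Suppose that this is $b_v$. If $x$ is a probe of column $i$, it computes the value $w$ of $x$, and returns $b_w$ if $0<w<m$. In all other terminating cases it returns $b_v$.
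  - Suppose that this is $e(z,v)$. If $x\in X_r$ for some $r\ne0$, it returns $e(z,r)$ for the least such $r$. Otherwise it returns $e(z,v)$.

This collective identifies $B$. Consider a text for $L(z,r)\in\mathcal L_m$. The state with all entries $e(z,r)$ is fixed by every datum of the text, so it suffices to reach that state.

When $z$ first arrives, each input $i\ne r$ has tag 0 or $r$. Some rule is therefore matched, and all constituents return. If $r=0$, or if all of $X_r$ has already appeared, then every matched rule has value $r$, and we are done.

Otherwise $r\neq0$ and an element of $X_r$ is still to come. Until then the state remains total, even if $z$ is repeated: for $m\ge3$ all tags are equal, and for $m=2$ every pair of tags matches a rule. That element then sets all entries to $e(z,r)$.

*Proof of (b).* Suppose that a $G$-collective with $n$ constituents weakly identifies $\mathcal L_m$ without anomalies. Choose a word $\sigma$ over $B$ leading to a checkpoint $p$ that is fixed by $B$. We choose a proper array one column at a time. Before column $i$ is chosen, let $s^r$ be the state after $\sigma\,x(0,r)\cdots x(i-1,r)$. We maintain that

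$$(s^r)_{r<m}\text{ is coherent, and }s^0\sqsubseteq p. \tag{1}$$

This holds for $i=0$. Suppose that it holds for $i$.

Say that a circuit $c$ *can return on* $s$ if $c(s,\eta)\ne\bot$ for some $\eta$. This is decidable, because all numbers not mentioned in the tests and gates of $c$ behave alike.

**Claim 1.** *Suppose that $c(s^i)\ne\bot$ and that $c$ can return on every $s^r$. Then $c(s^r,\eta)\in\{\bot,c(s^i)\}$ for all $r\ne i$ and all $\eta$.*

*Proof of Claim.* For each $r\ne i$, take any $\eta^r$ with $c(s^r,\eta^r)\ne\bot$. Let $\eta^i$ have only $\bot$ entries. The family $(s^r,\eta^r)_{r<m}$ is coherent, so Lemma 5 applies. □ (Claim 1)

Let the colour $\gamma(x,t)$ record the following for each $j<n$, where $c$ is stage $t$ of the program of constituent $j$ for $x$:

- whether $c(s^i)$ is $\bot$, $p_j$, or some other number;
- the set of $r$ such that $c$ can return on $s^r$.

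Let $x$ be the stuck probe of column $i$ given by Lemma 8 with $d=m$. Take $t$ so large that stage $t$ computes $\delta(s^i,x)$. For each $v<m$, choose a probe $x_v$ of column $i$ and value $v$, together with a stage at which it has colour $\gamma(x,t)$. Put $x(i,i)=x$, and $x(i,r)=x_r$ for $r\ne i$. The new states are $\hat s^r=\delta(s^r,x(i,r))$.

Since $x_0$ is idle, $\delta(s^0,x_0)\sqsubseteq\delta(p,x_0)=p$. If $i\ne0$, this says that $\hat s^0\sqsubseteq p$. If $i=0$, it shows that the common colour never records "some other number", so again $\hat s^0\sqsubseteq p$.

For coherence, fix $j$ such that $\hat s^r_j\ne\bot$ for all $r$. Let $c_v$ be the circuit of constituent $j$ for $x_v$ at the chosen stage. For $r\ne i$, the value $\hat s^r_j$ has the form $c_r(s^r,\eta)$, so $c_r$ can return on $s^r$. The chosen circuit for $x$ returns on $s^i$. Since the colours agree, every $c_v$ satisfies the hypotheses of Claim 1. Hence

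$$\hat s^r_j=c_r(s^i)\qquad(r\ne i).$$

Next, $c_0(s^i)=p_j$. For $i\ne0$, this follows from the last equation with $r=0$. For $i=0$, it follows from $\delta(s^0,x_0)\sqsubseteq p$. So the common colour records $p_j$, and $\hat s^r_j=p_j$ for all $r$. This restores (1).

Finally, let $z$ code the completed array, and continue all $m$ words by $zT_B$. This gives texts for the $m$ languages $L(z,r)$. By Lemma 5, the $m$ states remain coherent. They are eventually total, and hence equal. But the languages are distinct, a contradiction. □ (Theorem 9)

**Corollary 10.** *For all quorum systems $Q$ and $Q'$,*

$$\mathbf{ParIt}[Q]\subseteq\mathbf{ParIt}[Q']\iff\nu(Q)\ge\nu(Q').$$

*Write $\mathbf P_{\nu(Q)}$ for $\mathbf{ParIt}[Q]$. Waiting for $h$ out of $k$ computations to agree, where $1\le h<k$, gives $\mathbf P_m$ exactly when*

$$\frac{m-2}{m-1}<\frac hk\le\frac{m-1}{m}.$$

**Proof.** The equivalence follows from Lemma 6 and Theorem 9. The $h$-element subsets of a $k$-element set have Nakamura number $\lceil k/(k-h)\rceil$. □ (Corollary 10)

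We turn to arbitrary gates. A learner has to apply a gate without knowing whether all the relevant data have arrived. Condition (c) in the next lemma lets it recover when they have not.

**Lemma 11.** *Suppose that $G$ does not implement $F$. Then there are $k$, a finite $Y\subseteq\mathbb N_\bot^k$, and a labelling $\ell:Y\to\mathbb N$ such that*

*(a) some $F$-circuit always returns $\ell(y)$ on each $y\in Y$;*

*(b) no $G$-circuit does so;*

*(c) if $y,y'\in Y$ and $y_i=y'_i\ne\bot$ for some $i$, then $\ell(y)=\ell(y')$.*

*Whenever $\nu(F)<\nu(G)$, there are such $Y$ and $\ell$ with $\ell$ injective.*

**Proof.** CASE $\nu(F)=m<\nu(G)$. Let $k=m$. Let $y^r$ have $\bot$ in coordinate $r$ and $r$ elsewhere, let $Y=\{y^r:r<m\}$, and put $\ell(y^r)=r$. Then (c) is clear, and (b) follows from Lemma 5.

For (a), take coherent rules $\pi^r\to v^r$ $(r<m)$ of some $g\in F$, with values not all equal. Each coordinate of $\pi^r$ can be computed from $y^r$. Either the coordinate does not depend on $r$, or it is $\bot$ in some $\pi^j$, and then we read input $j$ to find $r$. Applying $g$ gives $v^r$. Now read an input $j$ with $v^j\ne v^r$ to obtain $r$.

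CASE $\nu(F)\ge\nu(G)$. By Lemma 6(a), both sets are determinate. Take $g\in F$ not implemented by $G$, and a minimal set $Z$ of its patterns on which no $G$-circuit agrees with $g$.

A coordinate that is never $\bot$ on $Z$ is constant on $Z$, since otherwise we could test it and use minimality. Delete these coordinates. In the others, replace each entry $\pi_i\ne\bot$ by $\langle\pi_i,g(\pi)\rangle$. Let $Y$ be the set of resulting vectors, labelled by the values of $g$. Then (c) holds. So does (a), because $\pi$ can be recovered by tests and constants.

For each remaining coordinate $i$, the set $\{\pi\in Z:\pi_i\ne\bot\}$ is a proper subset of $Z$, so some $G$-circuit computes $g$ on it. Hence each coordinate of the map $Z\to Y$ is computed by a $G$-circuit. This gives (b). □ (Lemma 11)

**Theorem 12.** *For all finite sets of gates $F$ and $G$, the following are equivalent.*

*(a) $G$ implements $F$.*

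*(b) $\mathbf{WParIt}^a[F]\subseteq\mathbf{WParIt}^a[G]$ for all $a$.*

*(c) $\bigcup_a\mathbf{WParIt}^a[F]\subseteq\bigcup_a\mathbf{WParIt}^a[G]$.*

*Moreover, if $\nu(F)<\nu(G)$, then $\mathbf{WParIt}^0[F]\not\subseteq\bigcup_a\mathbf{WParIt}^a[G]$.*

**Proof.** Lemma 6 gives (a)⇒(b), and (b)⇒(c) is trivial. For the remaining assertions, $G$ is determinate, and we take $k,Y,\ell$ from Lemma 11.

Use $k$ columns. A key $z$ codes a number $x(i,v)$ for each entry $v\in\mathbb N_\bot$ occurring in coordinate $i$ of $Y$, and a finite set $H_b$ for each label $b$. It is *proper* if every $H_b$ is a subset of $B$ and the $x(i,v)$ are distinct probes, where $x(i,v)$ has column $i$, is stuck for $v=\bot$, and is active otherwise. Put

$$L(z,y)=H_{\ell(y)}\cup\{x(i,y_i):i<k\}\cup\{z\}.$$

Let $\mathcal L$ consist of all $L(z,y)$ with $z$ proper and $y\in Y$, together with all $B\cup S$ with $S$ a finite set of active probes.

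*Proof that $\mathcal L\in\mathbf{WParIt}^k[F]$, with no anomalies if $\ell$ is injective.* Let $e(z,b)$ be a computable index for $H_b\cup\{z\}$. If $\ell$ is injective, let it instead be an index for $L(z,\ell^{-1}(b))$.

The collective has a *leader* (constituent 0), a *controller*, and a *keeper* for each column. The controller reads only its own input and never diverges. It records the first key $z$. If some $x(i,v)$ with $v\ne\bot$ arrives afterwards, it also records the label determined by $i$ and $v$ through Lemma 11(c).

Every other constituent first reads the controller's old value and computes its new value. It then acts as follows.

- If no key has appeared, keeper $i$ updates the finite set of active probes seen in column $i$. To do so, it reads its own input, and evaluates the datum only if it is a probe of column $i$. The leader reads all the keepers and returns an index for the union of their sets with $B$.
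- If the datum is the first key $z$, it evaluates the circuit of Lemma 11(a). Argument $i$ is $v$ if keeper $i$ supplies $\{x(i,v)\}$ with $v\neq\bot$, and is $\bot$ otherwise. On obtaining a label $b$, it returns $e(z,b)$.
- If the controller has recorded $z$ and a label $b$, it returns $e(z,b)$.
- Otherwise, it copies its own input.

On a text for $B\cup S$, the state converges to a checkpoint at which the leader is correct. Consider a text for $L(z,y)$. If all its active probes precede the first $z$, then the circuit receives exactly $y$. If not, then the controller later records $\ell(y)$. It never records another label. In either case the controller converges, and all other constituents converge to $e(z,\ell(y))$. This conjecture omits at most $k$ elements.

*Proof that $\mathcal L\notin\mathbf{WParIt}^a[G]$ for any $a$.* Suppose that a $G$-collective with $n$ constituents weakly identifies $\mathcal L$ with $a$ anomalies. Take $N$ from the product Ramsey theorem for $k$ factors, $2^{n2^k}$ colours, and subsets of size $|Y|$.

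We choose words $\sigma_0,\ldots,\sigma_k$ over $B$ and, in each column $i$, a stuck probe $x_i$ and a set $A_i$ of $N$ active probes. For $\alpha\in\prod_{h<i}(A_h\cup\{\bot\})$, let $s(\alpha)$ be the state after

$$\sigma_0\,\alpha_0\,\sigma_1\cdots\alpha_{i-1}\,\sigma_i, \tag{2}$$

where an entry $\alpha_h=\bot$ is read as $x_h$. We maintain that $s$ is monotone, and that $s(\alpha)$ is a checkpoint fixed by $B$ whenever $\alpha$ is total. For $i=0$, let $\sigma_0$ be a long enough prefix of $T_B$.

For the step from $i$ to $i+1$, choose a total $\alpha^+\sqsupseteq\alpha$ for each $\alpha$. For each $\alpha$ and $j<n$, consider the result on $s(\alpha)$ of stage $t$ of the program of constituent $j$ for $x$. Let $\gamma(x,t)$ record whether each such result is $\bot$, $s(\alpha^+)_j$, or some other number.

Let $x_i$ be given by Lemma 8 with $d=2$. Consider its colour at a stage that computes all the states $\delta(s(\alpha),x_i)$. Some idle probe also receives this colour, and an idle probe maps $s(\alpha)$ to a state below $s(\alpha^+)$. So the colour never records "some other number". Let $A_i$ consist of $N$ active probes of column $i$ that receive this colour. Then

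$$\delta(s(\alpha),x_i)\sqsubseteq\delta(s(\alpha),x)\qquad\text{for all }\alpha\text{ and all }x\in A_i,$$

which preserves the monotonicity of $s$. Since every $B\cup S$ is in $\mathcal L$, a long enough prefix of $T_B$ serves as $\sigma_{i+1}$ for all the finitely many total vectors.

**Claim 1.** *There are $A'_i\subseteq A_i$ of size $|Y|$ and $\emptyset$-circuits $u_0,\ldots,u_{n-1}$ such that $s(\alpha)_j\sqsubseteq u_j(\alpha)$ for all $j$ and all $\alpha\in\prod_{i<k}(A'_i\cup\{\bot\})$.*

*Proof of Claim.* Let $\alpha|I$ be $\alpha$ with the entries outside $I$ replaced by $\bot$. Colour each total $\alpha$ by the set of pairs $(I,j)$ with $s(\alpha|I)_j\ne\bot$. Choose the $A'_i$ so that their product has a single colour $U$.

Fix $j$. If $U$ contains no pair $(I,j)$, let $u_j$ be a hole. Otherwise, let $I_j=\bigcap\{I:(I,j)\in U\}$. Suppose that two total vectors in the product differ only at some $i\notin I_j$. They have the same restriction to some $I$ with $(I,j)\in U$, so by monotonicity $s(\cdot)_j$ agrees on them. Thus, on total vectors, $s(\alpha)_j$ depends only on $\alpha|I_j$. Let $u_j$ read the inputs in $I_j$ and return that value.

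Now let $\alpha$ be possibly partial, with $s(\alpha)_j\ne\bot$. Then $\alpha$ has no $\bot$ in $I_j$, and passing to a total extension shows that $s(\alpha)_j=u_j(\alpha)$. □ (Claim 1)

Choose distinct $x(i,v)\in A'_i$ for $v\ne\bot$, and put $x(i,\bot)=x_i$. This associates a vector $\alpha(y)$ with each $y\in Y$, by a renaming of entries that tests can perform. Let $C$ be the content of $\sigma_0\cdots\sigma_k$. Choose pairwise disjoint sets $K_b\subseteq B-C$ of size $a+1$, put $H_b=C\cup K_b$, and let $z$ be the resulting proper key.

For $y\in Y$, take the word (2) for $\alpha(y)$, insert a list of $K_{\ell(y)}$ directly after $\sigma_0$, and append $z\#^\omega$. This is a text for $L(z,y)$, and the insertion does not affect the state. Choose $t$ so large that, for every $y$, the final conjecture of constituent 0 is

$$e_y=\delta\big(s(\alpha(y)),\,z\#^t\big)_0.$$

By Claim 1 and monotonicity, we may replace $s(\alpha(y))$ here by $(u_j(\alpha(y)))_{j<n}$. So a $G$-circuit computes $y\mapsto e_y$ on $Y$.

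If $\ell(y)\ne\ell(y')$, then $L(z,y)$ and $L(z,y')$ differ in more than $2a$ elements, so $e_y\ne e_{y'}$. Finitely many further tests therefore compute $\ell$. This contradicts Lemma 11(b). □ (Theorem 12)

**Corollary 13.** *$\mathbf{WParIt}^0[G]=\mathbf{WParIt}^0[\emptyset]$ if and only if blocking reads implement $G$.*

**Proof.** One direction is Lemma 6(b). If $\emptyset$ does not implement $G$, then $\nu(G)<\infty$ by Lemma 6(c), and the last assertion of Theorem 12 applies. □ (Corollary 13)

The order in Theorem 12 is finer than the order of levels, and it is not linear. The gate $\{(\bot,0,0)\to0,\ (1,\bot,1)\to1,\ (2,2,\bot)\to2\}$ has level 3, and by Lemma 5 the 3-out-of-4 quorum gate does not implement it. Conversely, circuits over the first gate preserve meets of compatible inputs (Berry's stability [3]), which no extension of the quorum gate does.

We come to indexed families. A sequential learner that simulates a collective must decide when to stop waiting. If it gives up too soon, it stores infinitely many data, and if it never gives up, it diverges. The proof extracts suitable deadlines from the family.

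**Theorem 14.** *Let $\mathcal L$ be an indexed family. Suppose that $\mathcal L\in\mathbf{WParIt}^0[G]$ for some $G$, determinate or not, or that $\mathcal L\in n\text{-}\mathbf{ParIt}$ in the sense of [8] for some $n$. Then $\mathcal L\in\mathbf{TotIt}$.*

**Proof.** Let $\mathcal L=\{L_0,L_1,\ldots\}$, and fix a collective for it. For checkpoints $p$ and $q$, write $p\xrightarrow{w}q$ if some run from $p$ on the word $w$ ends in $q$. A datum $y$ *loops at* $p$ if $p\xrightarrow{y}p$. It *upsets* $p$ if some outcome of $(p,y)$ is not below $p$. With polling, a datum may do both. We use two facts.

- (F1) The relations $p\xrightarrow{w}q$ and "$y$ upsets $p$" are r.e.
- (F2) If $s\sqsubseteq p$ and $y$ does not upset $p$, then every outcome of $(s,y)$ is below $p$.

(F1) holds because both relations are witnessed by finite partial evaluations, and these can always be completed. (F2) holds because any value returned on $s$ can also be returned on $p$, by delaying the additional inputs.

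For an $n$-$\mathbf{ParIt}$-learner $\mathbf M$, take the vectors $\mathbf M(\sigma)$ as states, treating "?" as an ordinary value. Let $\mathbf M(\sigma y)$ be the only outcome of $(\mathbf M(\sigma),y)$. The initial state is total, by the convention of [8]. The condition $\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)\Rightarrow\mathbf M(\rho\tau)\sqsubseteq\mathbf M(\sigma\tau)$ of [8, Definition 8] makes outcomes well defined and gives (F2). Searching through all $\sigma$ gives (F1). So what follows covers this case too.

**Claim 1.** *Let $L\in\mathcal L$, let $p^0\xrightarrow{\rho}p$ with $\rho$ over $L^\#$, and let $L-\operatorname{content}(\rho)\subseteq A\subseteq L^\#$. Suppose that one of the following holds.*

*(a) For some finite $A_0\subseteq A$, whenever $p\xrightarrow{w}q$ and $w$ is a word over $A$ containing all of $A_0$, we have $q=p$.*

*(b) No element of $A$ upsets $p$.*

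*Then $p$ is the only outcome of $(p,x)$, for each $x\in A$.*

*Proof of Claim.* By (F2), (b) implies (a). Assume (a), let $s$ be an outcome of $(p,x)$, and let $T$ be an infinite sequence with range $A$. Then $\rho xT$ is a text for $L$. A run on it that passes through $p$ after $\rho$ and through $s$ after $\rho x$ is eventually total. By (a), it is back at $p$ after every long enough prefix of $xT$. Concatenate these excursions from $p$ to $p$, for longer and longer prefixes. The result is a run on a text for $L$ that visits both $p$ and $s$ infinitely often. Hence $s=p$. □ (Claim 1)

Fix enumerations of the relations in (F1), with finitely many facts appearing by each step. We say *$t$-loops* and *$t$-upsets* when the fact has appeared by step $t$.

The sequential learner's memory is a pair $(H,D)$. Here $D$ is a finite list of distinct numbers, and $H=(p^0,\ldots,p^d)$ is a list of checkpoints in which each is reached from the previous one on some word over $D^\#$. We write $p$ for the last entry of $H$. Let $E_u$ be the set of data that $u$-loop at some entry of $H$. Any finitely many data that loop at entries of $H$ can be *inserted* into the word leading from $p^0$ to $p$.

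**Claim 2.** *If $D\subseteq L_i$, then for every $u$ there is a $t$ such that one of the following holds.*

*(i) Every $y\in(L_i\cap[0,u])^\#$ $t$-loops at $p$ or $t$-upsets $p$.*

*(ii) Some $y\in L_i$ with $y>u$ $t$-upsets $p$.*

*(iii) Some $y\in L_i^\#-E_u$ $t$-upsets $p$ and does not $t$-loop at $p$.*

*Proof of Claim.* Suppose that (ii) and (iii) fail for all $t$. Then the set $U$ of elements of $L_i^\#$ that upset $p$ is finite, and each of them loops at an entry of $H$. Insert them, and apply Claim 1(b) with $A=L_i^\#-U$. Every element of $A$ loops at $p$, so (i) holds for large $t$. □ (Claim 2)

The three conditions are decidable, since $\mathcal L$ is an indexed family. So the least such $t$, written $t(H,i,u)$, can be computed whenever $D\subseteq L_i$. For a number $x$, define the *deadline*

$$\theta=\max\Big(\{|D|\}\cup\big\{t(H,i,u): i\le|D|,\ D\subseteq L_i,\ u\le\max(D\cup\{x\})\big\}\Big).$$

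The learner starts with $H=(p^0)$ and $D$ empty. On a datum $x$ it acts as follows.

1. If $x\in D^\#$, the memory is unchanged.
2. Otherwise, if every element of $(D\cup\{x\})^\#$ $\theta$-loops at $p$ and none $\theta$-upsets $p$, the learner *drops* $x$. The memory is again unchanged.
3. Otherwise, it *stores* $x$ by appending it to $D$. It then looks through the first $|D|$ steps of the enumeration for a fact $p\xrightarrow{w}q$ in which $q\ne p$ and $w$ is a word over $D^\#$ containing the first $d$ entries of $D$. If there is one, it appends the first such $q$ to $H$.

By Claim 2, these updates terminate on every word.

The conjecture is an index, computable from $(H,D)$ and one-to-one in it, of the set enumerated by the following procedure. Wait for the least $t$ such that every element of $D^\#$ $t$-loops at $p$, or some element of $D^\#$ $t$-upsets $p$.

- If no element of $D^\#$ $t$-upsets $p$, enumerate $W_{p_0}$.
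- Otherwise, search for a checkpoint $q$ and a word $w$ over $D^\#$ containing all of $D$, with $p\xrightarrow{w}q\xrightarrow{\#}q$. Then enumerate $W_{q_0}$.

The conjecture determines the memory, so this learner is total and iterative. Fix a text for $L=L_i$.

**Claim 3.** *Only finitely many data are stored.*

*Proof of Claim.* Suppose that the set $D_\infty$ of stored data is infinite. Every element of $L-D_\infty$ is dropped whenever it appears.

First, $H$ stabilizes. Otherwise, concatenate the words found in step 3, inserting at each entry of $H$ the finitely many data dropped there. This gives a text for $L$ and a run on it that changes checkpoint infinitely often. From now on, $H$, $p$ and $d$ have their final values.

Second, no element of $D_\infty^\#$ upsets $p$. Suppose that one does. Since $\theta\ge|D|$, nothing is dropped from some moment on. So $L-D_\infty$ is finite and can be inserted. Now Claim 1(a) applies to $A=D_\infty^\#$, with $A_0$ the first $d$ stored data, because any counterexample would eventually extend $H$. Hence no element of $A$ upsets $p$ after all.

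Fix a moment at which $H$ is final and $|D|\ge i$. Let $Z$ be the finite set of data dropped before that moment. Choose a later step that stores some $x$, with $u=\max(D\cup\{x\})$ so large that $Z\subseteq E_u\cap[0,u]$. Let $t=t(H,i,u)$, which is at most the deadline of that step.

Condition (i) cannot hold for $t$: no element of $(D\cup\{x\})^\#$ upsets $p$, so $x$ would have been dropped. Thus (ii) or (iii) holds, with some witness $y$. This $y$ upsets $p$, so $y\in L-D_\infty$. Also $y\notin Z$. Therefore $y$ is dropped after the fixed moment, at a step with some deadline $\theta'$.

In case (ii), $y>u$ gives $\theta'\ge t$, so $y$ $\theta'$-upsets $p$. In case (iii), $y$ $\theta'$-upsets $p$ if $\theta'\ge t$, and $y$ does not $\theta'$-loop at $p$ if $\theta'<t$. Each possibility contradicts the dropping of $y$. □ (Claim 3)

Let $(H,D)$ be the final memory. Insert the finitely many data dropped before this memory was reached, obtaining $p^0\xrightarrow{\rho}p$ with $\rho$ over $L^\#$.

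CASE [some datum is dropped under the final memory]. The test in step 2 shows that the conjecture enumerates $W_{p_0}$. Every element of $L^\#$ outside $\rho$ either belongs to $D^\#$ or is dropped under the final memory, and so loops at $p$. Thus some run on a text for $L$ converges to $p$, and $W_{p_0}=L$.

CASE [otherwise]. Here $L=\operatorname{content}(\rho)\cup D$. By Claim 1(b), either some element of $D^\#$ upsets $p$, or all of them loop at $p$. So the initial wait of the procedure ends.

If the first alternative is taken, then all of $D^\#$ loops at $p$, and $W_{p_0}=L$ as before. For the second alternative, note that $\rho w\#^\omega$ is a text for $L$ for every word $w$ over $D^\#$ containing $D$. Convergence on these texts shows that the search succeeds, and that any $q$ it finds satisfies $W_{q_0}=L$. □ (Theorem 14)

An iterative learner is an $\emptyset$-collective with one constituent, so we have the following.

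**Corollary 15.** *The criteria $\mathbf{TotIt}$, $\mathbf{It}$, $n\text{-}\mathbf{ParIt}$ for $n\ge1$, and $\mathbf P_m$ for $2\le m\le\infty$ all contain the same indexed families.*

Uniform decidability cannot be weakened to uniform enumerability here. In Theorem 9 with $m\ge3$, replace the requirement that the probes $x(r,r)$ be stuck by the requirement that all entries of the array be distinct. Properness is then r.e., so the enlarged class is uniformly r.e. The lower bound is inherited. The upper bound holds once the learner omits $x(r,r)$ from its test "$x\in X_r$", because $g_m$ is determinate and a rule is matched whatever input $r$ is.

## 4. Conclusion

The way in which parallel iterative learners wait is a resource that additional learners cannot replace. For quorum systems, it is measured exactly by the Nakamura number (Corollary 10). For arbitrary gates, under weak identification with boundedly many anomalies, it is measured exactly by implementability (Theorem 12). On indexed families, neither the way of waiting nor the number of learners affects what can be learned (Theorem 14).

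Three questions remain.

- What is the order of the criteria $\mathbf{ParIt}[G]$ for arbitrary gates? The proof of Theorem 12 uses both the single leader and, when $\nu(F)\ge\nu(G)$, the anomalies. Without them, the order may be coarser than implementability.
- How many constituents are needed to benefit from level $m$? Theorem 9 uses $m$.
- What becomes of Theorem 14 when the hypothesis space is prescribed? The sequential learner above postpones a search into its conjecture, and so relies on the acceptable numbering.
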